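# The Sharp Price of Pointwise Lyapunov Chance Constraints under Constant Affine Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines what stability guarantee follows when a Lyapunov decrease condition holds with probability $1-\epsilon$ at each state separately. We consider systems with $n$ states and $k\ge2$ bounded random parameters that enter affinely and are constant in time. The condition is imposed with margin $\gamma$ on a compact domain, outside a fixed ball around the equilibrium. If the closed loop and the gradient of the certificate are Lipschitz, the certificate is valid at all these states simultaneously, except with probability $O(\epsilon\gamma^{-\alpha})$, where
$$\alpha=\alpha(n,k)=\sum_{i=1}^{k-1}2^{-\lceil i/n\rceil}.$$
This order is optimal. For a fixed bilinear plant and a quadratic certificate, we construct uniformly Lipschitz policies and distributions for which, with probability of order $\min\{1,\epsilon\gamma^{-\alpha}\}$, an open set of states never reaches the ball. If the closed loop also has a Lipschitz Jacobian, a smoothed certificate achieves the optimal exponent $\min\{n,k-1\}/2$, away from a vanishing boundary layer. The constants depend on the dimensions, the domains and the regularity bounds, but not on the distribution.

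**Index Terms.** Chance constraints, learning for control, Lyapunov methods, stability of nonlinear systems.

## I. INTRODUCTION

A Lyapunov certificate for a system with a random parameter can be constrained in two ways. A *joint* chance constraint asks that, with probability $1-\epsilon$, it decreases at all states. A *pointwise* chance constraint asks that, at each state, it decreases with probability $1-\epsilon$. Long, Cortés and Atanasov [1] base their guarantees for distributionally robust neural policies on the joint constraint. They observe that the pointwise formulation is easier to train, and leave its stability analysis open [1, Remark VI.7].

The difficulty is that different parameters may violate the condition at different states. Together, they may exhaust the distribution. A margin $\gamma$ limits this effect, and two standard arguments bound the factor by which the risk grows. A union bound over a grid of states gives $O(\gamma^{-n})$. Approximating the set of certified parameters by a polytope gives $O(\gamma^{-(k-1)/2})$.

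We show that neither bound is sharp once $k>n+1$. In the correct exponent $\alpha(n,k)$, the first $n$ terms equal $1/2$, the next $n$ equal $1/4$, and so on:

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=7$ | $k\to\infty$ |
|---|---|---|---|---|---|---|
| $n=1$ | 1/2 | 3/4 | 7/8 | 15/16 | 63/64 | 1 |
| $n=2$ | 1/2 | 1 | 5/4 | 3/2 | 7/4 | 2 |
| $n=3$ | 1/2 | 1 | 3/2 | 7/4 | 9/4 | 3 |

Throughout, the uncertainty is bounded, affine and constant in time, and stability means reaching a fixed ball around the origin. Our **contributions** are as follows.

- Under the Lipschitz assumptions of [1], we prove that the pointwise constraint with risk $\epsilon$ and margin $\gamma$ implies the joint constraint with risk $O(\epsilon\gamma^{-\alpha(n,k)})$ and margin $\gamma/2$ (Theorem V.3).
- When the closed loop has a Lipschitz Jacobian, we construct a smoothed certificate with risk $O(\epsilon\gamma^{-n/2})$, valid outside a boundary layer of width $O(\gamma^{1/4})$ (Theorem VI.2).
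- For every $n\ge1$ and $k\ge2$, we give examples attaining the exponent $\alpha(n,k)$ in the Lipschitz case and $\min\{n,k-1\}/2$ in the smooth case (Theorem VII.1 and Proposition VII.2). In these examples the trajectories themselves fail to converge, so no other method of analysis can improve the exponents.

## II. RELATED WORK

This section reviews work on probabilistic certificates and on the geometric tools that we adapt.

**Probabilistic Lyapunov Certificates.** The closest works are [1] and its precursor [2]. The guarantee in [2, Proposition 3] is pointwise: it bounds the violation probability at each fixed state.

Another line of work samples states or trajectories. Kenanian *et al.* [3] use spherical caps to convert a small measure of violating states into a stability bound for switched linear systems. Boffi *et al.* [4] and Koochakzadeh and Makin [5] bound the probability that a learned certificate fails on a new trajectory. Liu *et al.* [6] allow the decrease condition to fail on a set of small volume. In these works the system is fixed. Here the system is random, and we bound the probability that it has any violating state.

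**Individual and Joint Chance Constraints.** Finitely many individual constraints imply a joint one by Bonferroni's inequality [7]. Chen *et al.* [8] study this approximation for Wasserstein ambiguity sets. Using a margin and Lipschitz continuity to reduce to a finite grid is also standard [9].

**Approximation of Convex Bodies.** A convex body in the unit ball of $\mathbb R^k$ can be approximated within $\gamma$ by a polytope with $O(\gamma^{-(k-1)/2})$ facets [10], [11]. Together with Helly's theorem, this yields the second bound in Section I. Thus our exponent is the classical one when $k\le n+1$.

Our packing argument uses two known ideas. Arya *et al.* [12] pair a region with its polar to sharpen polytope approximation bounds. Minty [13] parametrizes a monotone graph by the sum of a point and its slope. We apply this parametrization at several scales and combine the resulting volume bounds. To our knowledge, the exponent obtained for $k>n+1$ is new.

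## III. BACKGROUND

### A. Notation

We write $[M]=\{1,\dots,M\}$ and $(t)_+=\max\{t,0\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and closed balls by $\overline B(x;s)$. If $E$ is an ellipsoid centered at the origin, its polar $E^\circ=\{v: v^\top y\le1\ \forall y\in E\}$ has the same principal directions and reciprocal semi-axes. The letters $c,C$ denote positive constants that may change between lines.

### B. Classical Tools

We use three standard facts.

- **(F1) John's theorem [14].** For every compact convex $P\subset\mathbb R^q$ with nonempty interior, there are a point $o$ and a centered ellipsoid $E$ with $o+E\subseteq P\subseteq o+qE$.
- **(F2) Richter–Tchakaloff theorem [15].** The integral of an integrable $\mathbb R^d$-valued function against a finite positive measure is a nonnegative combination of at most $d$ of its values.
- **(F3) Poisson summation.** Suppose $h$ is continuous, $h(t)=O(t^{-2})$ at infinity, and $\int h(t)e^{-\mathrm i\omega t}dt=0$ for $|\omega|\ge4\pi$. Then $\frac12\sum_{j\in\mathbb Z}h(j/2)=\int h$.

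## IV. PROBLEM FORMULATION

As in [1], consider the closed-loop system
$$\dot x=g(x,\xi):=f(x,\pi(x))+W(x,\pi(x))\xi. \tag{1}$$
The parameter $\xi$ is drawn once from a distribution $\mathbb P$ on a compact set $\Xi\subset\mathbb R^k$, with $k\ge2$. Let $\mathcal X\subset\mathbb R^n$ be compact, fix $\delta>0$, and suppose that $\mathcal X_\delta=\mathcal X\setminus\overline B(0;\delta)$ is nonempty. For a $C^1$ certificate $V$, write
$$\dot V(x,\xi)=\nabla V(x)^\top g(x,\xi),\qquad w(x)=W(x,\pi(x))^\top\nabla V(x).$$
Thus $\dot V(x,\cdot)$ is affine with gradient $w(x)$.

**Assumption 1 (Lipschitz data).** The maps $f,W,\pi$ are locally Lipschitz. On $\mathcal X_\delta$, the map $w$ is $L$-Lipschitz and $\|w\|\le L$.

This holds for the systems and networks in [1, Section VI]. For $\epsilon\in(0,1)$ and $\gamma\in(0,1]$, the pointwise chance constraint is
$$\mathbb P\big(\dot V(x,\xi)+\gamma\|x\|\le0\big)\ge1-\epsilon\qquad\forall x\in\mathcal X_\delta. \tag{2}$$
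We write $\mathcal S_v=\{x\in\mathcal X:V(x)\le v\}$ for the sublevel sets of $V$.

**Problem 1 (Stability under a pointwise chance constraint).** Suppose that (2) holds and $\mathcal S_v\subset\operatorname{int}\mathcal X$. Determine, up to constants independent of $\epsilon$ and $\gamma$, the largest possible probability that some solution of (1) starting in $\mathcal S_v$ fails to reach $\overline B(0;\delta)$.

## V. FROM POINTWISE TO JOINT LYAPUNOV CONSTRAINTS

In this section, we reduce Problem 1 to counting affine functions, each of which dominates all the others somewhere. We then bound that count.

### A. Reduction to Separated Families

Define the relatively open set of uncertified parameters
$$\mathcal E=\{\xi\in\Xi:\ \dot V(x,\xi)>-\tfrac\gamma2\|x\|\text{ for some }x\in\mathcal X_\delta\}.$$
The next lemma is an application of the probabilistic deletion method.

**Lemma V.1 (Extraction of a separated family).** Suppose that (2) holds and $p=\mathbb P(\mathcal E)>0$. There are $M\ge p/(4\epsilon)$ pairs $(x_i,\xi_i)\in\mathcal X_\delta\times\Xi$ such that the affine functions $F_i(\xi)=\dot V(x_i,\xi)+\gamma\|x_i\|$ satisfy
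$$F_i(\xi_i)>\gamma\delta/2,\qquad F_i(\xi_j)\le0\quad(j\ne i). \tag{3}$$

*Proof.* Fix a dense sequence in $\mathcal X_\delta$. For $\xi\in\mathcal E$, let $x(\xi)$ be its first term that witnesses $\xi\in\mathcal E$. Such a term exists by continuity, and the choice is measurable.

Draw $m=\lceil p/(2\epsilon)\rceil$ independent points $\xi_i$ from $\mathbb P(\cdot\mid\mathcal E)$, and set $x_i=x(\xi_i)$. The first inequality in (3) then holds. Call an ordered pair $i\ne j$ a conflict if $F_i(\xi_j)>0$. By (2) and independence, each pair is a conflict with probability at most $\epsilon/p$. Hence some outcome has at most $m(m-1)\epsilon/p\le m/2$ conflicts. Deleting one index from each conflict leaves at least $m/2$ indices. ∎

### B. A Multiscale Packing Inequality

For an integer $J\ge1$, define weights
$$\theta_0=2^{1-J},\qquad\theta_l=2^{l-J}\quad(1\le l<J).$$
They sum to one, and $\theta_0+\dots+\theta_{l-1}=\theta_l$ for $1\le l<J$.

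**Lemma V.2 (Packing of affine functions).** Let $q\ge1$ and $\nu\in(0,1)$. For $i\in[M]$, let $\ell_i$ be an affine function on $\mathbb R^q$ with gradient $a_i$, and let $\eta_i\in\overline B(0;1)$. Suppose that
$$\ell_i(\eta_i)\ge\ell_j(\eta_i)+2\nu\qquad(j\ne i).$$
Let $\mathcal N(s)$ be the least number of balls of radius $s$ that cover $\{a_i\}$. Then, for every $J\ge1$,
$$M\le C_q\,\nu^{-q2^{-J}}\prod_{l=0}^{J-1}\mathcal N\big(\nu^{1-2^{-l}}\big)^{\theta_l}, \tag{4}$$
where $C_q$ depends only on $q$.

*Proof. Step 1: an ellipsoid for each index.* The cell
$$P_i=\{\eta\in\overline B(0;1):\ell_i(\eta)\ge\ell_j(\eta)\ \forall j\}$$
is compact and convex, and has nonempty interior. By (F1), there are a point $o_i$ and a centered ellipsoid $E_i$ with $o_i+2E_i\subseteq P_i\subseteq o_i+2qE_i$. Set $\zeta_i=(o_i+\eta_i)/2$. Then
$$\zeta_i+E_i\subseteq P_i\subseteq\zeta_i+3qE_i. \tag{5}$$
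For $j\ne i$, the affine function $\ell_i-\ell_j$ is nonnegative on $P_i$ and at least $2\nu$ at $\eta_i$. It is therefore at least $\nu$ at $\zeta_i$, and at least $\nu/2$ on $\zeta_i+\frac12E_i$.

*Step 2: disjoint sets at every scale.* We claim that, for every $s>0$, the convex sets
$$Z_i(s)=a_i+s\big(\zeta_i+\tfrac12E_i\big)+\frac{\nu}{20q}E_i^\circ$$
are pairwise disjoint. Take $i\ne j$, $\eta\in\zeta_i+\frac12E_i$ and $\eta'\in\zeta_j+\frac12E_j$. Put
$$e=(\ell_i-\ell_j)(\eta)\ge\nu/2,\qquad e'=(\ell_j-\ell_i)(\eta')\ge\nu/2.$$
Then $(a_i-a_j)^\top(\eta-\eta')=e+e'$.

For every $h\ne i$, the function $\ell_h-\ell_i$ is at most $-\nu$ at $\zeta_i$. It is at most $e'$ at $\eta'$, because $\eta'\in P_j$. Consequently,
$$\zeta_i+\frac{\nu}{\nu+e'}(\eta'-\zeta_i)\in P_i.$$
By (5), $\eta'-\zeta_i\in3q(1+e'/\nu)E_i$. Using $e'\ge\nu/2$, and then exchanging the roles of $i$ and $j$, we obtain
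$$\eta-\eta'\in\frac{10qe'}{\nu}E_i,\qquad\eta-\eta'\in\frac{10qe}{\nu}E_j.$$
Thus, for all $v\in\frac{\nu}{20q}E_i^\circ$ and $v'\in\frac{\nu}{20q}E_j^\circ$,
$$(a_i+v-a_j-v')^\top(\eta-\eta')\ge(e+e')/2>0.$$
If $a_i+s\eta+v=a_j+s\eta'+v'$, the left side would equal $-s\|\eta-\eta'\|^2\le0$. This proves the claim.

*Step 3: volume bounds.* Let $\rho_{i1},\dots,\rho_{iq}\in(0,1]$ be the semi-axes of $E_i$. Define
$$\omega_s(\rho)=\min\Big\{1,\max\Big\{\rho,\frac{\nu}{s\rho}\Big\}\Big\}.$$
The set $Z_i(s)$ contains the cross-polytope centered at $a_i+s\zeta_i$ whose half-diagonals, along the axes of $E_i$, have lengths $s\,\omega_s(\rho_{ih})/(20q)$. This cross-polytope lies within distance $2s$ of $a_i$. The $M$ cross-polytopes are therefore disjoint subsets of a union of $\mathcal N(s)$ balls of radius $3s$. Comparing volumes gives
$$\sum_{i=1}^M\prod_{h=1}^q\omega_s(\rho_{ih})\le C_q\,\mathcal N(s). \tag{6}$$

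*Step 4: combining the scales.* Let $s_l=\nu^{1-2^{-l}}$, and write $\rho=\nu^u$ with $u\ge0$. Then $\omega_{s_l}(\rho)=\nu^{\psi_l(u)}$, where
$$\psi_l(u)=\min\{u,(2^{-l}-u)_+\}.$$
We claim that $\sum_{l<J}\theta_l\psi_l(u)\le2^{-J}$. There are three cases.

- If $u\le2^{-J}$, the claim follows from $\psi_l(u)\le u$.
- If $u\ge1/2$, only $\psi_0$ can be nonzero, and the sum is at most $\theta_0/2=2^{-J}$.
- Otherwise, $2^{-l-1}\le u\le2^{-l}$ for some $1\le l<J$. The sum equals
$$(\theta_0+\dots+\theta_{l-1})u+\theta_l(2^{-l}-u)=\theta_l2^{-l}=2^{-J}.$$

Hence $\prod_l\omega_{s_l}(\rho)^{\theta_l}\ge\nu^{2^{-J}}$ for every $\rho\in(0,1]$. By Hölder's inequality and (6),
$$M\nu^{q2^{-J}}\le\sum_i\prod_l\Big(\prod_h\omega_{s_l}(\rho_{ih})\Big)^{\theta_l}\le\prod_l\big(C_q\,\mathcal N(s_l)\big)^{\theta_l}.$$
This is (4). ∎

### C. Stability Characterization

**Theorem V.3 (Joint guarantee from a pointwise constraint).** Under Assumption 1, every distribution $\mathbb P$ on $\Xi$ that satisfies (2) also satisfies
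$$\mathbb P\Big(\sup_{x\in\mathcal X_\delta}\big(\dot V(x,\xi)+\tfrac\gamma2\|x\|\big)\le0\Big)\ge1-C\epsilon\gamma^{-\alpha(n,k)}. \tag{7}$$
Here $C$ depends only on $n,k,L,\delta,\mathcal X$ and $\Xi$. On the event in (7), every solution starting in a sublevel set $\mathcal S_v\subset\operatorname{int}\mathcal X$ reaches $\overline B(0;\delta)$ in finite time.

*Proof.* Rescale $\xi$ so that $\Xi\subseteq\overline B(0;1)$, adjusting $L$ accordingly. Set $q=k-1$, $J=\lceil q/n\rceil$ and $\mu=\gamma\delta/2$. Summing the definition of $\alpha$ gives
$$\alpha=n(1-2^{1-J})+\beta,\qquad\beta:=\big(q-n(J-1)\big)2^{-J}>0. \tag{8}$$

By Lemma V.1, it suffices to prove $M\le C\mu^{-\alpha}$ for every family satisfying (3). We may assume $M\ge2$. With $w_i=w(x_i)$ and any $j\ne i$, (3) gives
$$\mu<w_i^\top(\xi_i-\xi_j)\le2\sqrt k\,\|w_i\|_\infty. \tag{9}$$
Classify each index by a coordinate of $w_i$ of largest absolute value, the sign of that coordinate, and the number $\lambda\in\{L,L/2,L/4,\dots\}$ with $\lambda/2<\|w_i\|_\infty\le\lambda$. There are at most $2k$ classes for each $\lambda$.

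Fix a nonempty class. After permuting and reflecting coordinates, the last coordinate of each $w_i$ in the class is $-\|w_i\|_\infty$. Write $\xi=(\eta,t)\in\mathbb R^q\times\mathbb R$ and
$$F_i(\xi)/\|w_i\|_\infty=\ell_i(\eta)-t.$$
By (3), $\ell_i(\eta_i)\ge\ell_j(\eta_i)+\mu/\lambda$ for distinct indices in the class. Lemma V.2 therefore applies with $\nu=\mu/(2\sqrt k\,\lambda)$, which is less than one by (9).

The gradients $a_i$ lie in $[-1,1]^q$, so $\mathcal N(1)\le C$. They also satisfy
$$\|a_i-a_j\|\le C\|w_i-w_j\|/\lambda\le C\|x_i-x_j\|/\lambda.$$
Covering $\mathcal X$ by a grid thus gives $\mathcal N(s)\le C(\lambda s)^{-n}$ for $s\le1$.

In (4), use the first covering bound for $l=0$ and the second for $l\ge1$. Since
$$\sum_{l=1}^{J-1}\theta_l=1-2^{1-J},\qquad\sum_{l=1}^{J-1}\theta_l2^{-l}=(J-1)2^{-J},$$
equation (8) shows that the class has at most
$$C\lambda^{-n(1-2^{1-J})}\nu^{-\alpha}\le C\lambda^{\beta}\mu^{-\alpha}$$
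elements. Because $\beta>0$, the sum over $\lambda$ converges. This proves (7).

On the event in (7), $V$ decreases at rate at least $\mu$ in $\mathcal X_\delta$. A solution starting in $\mathcal S_v$ cannot reach $\partial\mathcal X$ before it reaches the ball. It cannot remain in $\mathcal X_\delta$ forever, since $V$ is bounded on $\mathcal X$. ∎

**Remark V.4 (Distributional robustness).** The constant in (7) does not depend on $\mathbb P$. Suppose that (2) holds at risk level $\epsilon=\epsilon'\gamma^\alpha/C$ for every distribution in an ambiguity set on $\Xi$. Then the distributionally robust joint constraint of [1] holds on $\mathcal X_\delta$ for the same ambiguity set, with risk $\epsilon'$ and margin $\gamma/2$. •

## VI. CERTIFICATE SMOOTHING FOR DIFFERENTIABLE CLOSED LOOPS

In this section, we improve the exponent under one more derivative of the closed loop. We require no derivatives of $V$ beyond the Lipschitz gradient used in [1]. In particular, $\dot V$ may still be merely Lipschitz in $x$.

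**Assumption 2 (Lipschitz Jacobian).** The maps $V$ and $g(\cdot,\xi)$ are $C^1$ on $\mathbb R^n$. Uniformly over $\xi\in\Xi$, the norms of $\nabla V$, $g$ and $D_xg$, and the Lipschitz constants of $\nabla V$ and $D_xg$, are at most $L$.

Data that have this regularity on a neighborhood of $\mathcal X$ satisfy the assumption, with a larger $L$, after multiplication by a fixed smooth cutoff.

### A. Smoothing through a Lattice

Smoothing Lyapunov functions by convolution is classical [16]. We need a kernel whose translates are all mixtures of one discrete family of measures. Band-limited kernels have this property, an idea familiar from quantization theory [17].

**Lemma VI.1 (Lattice factorization).** Let $\sigma>0$ and $\Lambda=\frac{\sigma}{2\sqrt n}\mathbb Z^n$. There is a centered random vector $U$, with $\mathbb E\|U\|^4\le\sigma^4$, that has the following property. For each $x\in\mathbb R^n$, there is a $\Lambda$-valued $Z$, independent of $U$, such that $Y=Z+U$ has the law of $x+U+U'$. Here $U'$ is an independent copy of $U$. In particular,
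$$\mathbb EY=x,\qquad\mathbb E\|Y-x\|^2\le2\sigma^2,\qquad\mathbb E\|Z-x\|^4\le\mathbb E\|Y-x\|^4\le16\sigma^4. \tag{10}$$

*Proof.* The even probability density $\varphi(t)=\frac{20}{11\pi}(\sin t/t)^6$ has fourth moment $15/22$. Its Fourier transform is supported in $[-6,6]$. Since $12<4\pi$, (F3) gives, for real $x$ and $y$,
$$\sum_{z\in\frac12\mathbb Z}\tfrac12\varphi(z-x)=1,\qquad\sum_{z\in\frac12\mathbb Z}\tfrac12\varphi(z-x)\varphi(y-z)=(\varphi*\varphi)(y-x).$$
In one coordinate, give $U$ the density $\varphi$, and let $Z=z$ with probability $\frac12\varphi(z-x)$. In $n$ coordinates, take independent copies of this construction, scaled by $\sigma/\sqrt n$. The moment bounds follow from the inequalities of Jensen and Minkowski, together with $\mathbb E[Y\mid Z]=Z$. ∎

### B. Guarantee for the Smoothed Certificate

**Theorem VI.2 (Joint guarantee after smoothing).** Suppose that Assumption 2 and (2) hold, and that $\mathcal X$ lies in an axis-parallel cube $Q$ of diameter $D$. Set
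$$\mu=\gamma\delta,\qquad\tau=(\mu/L^2)^{1/4},\qquad\Omega=\{x:\overline B(x;\tau)\subseteq\mathcal X_\delta\}.$$
There is a $C^1$ function $\bar V$, independent of $\mathbb P$, such that $|\bar V-V|\le\mu/(16L)$ and
$$\mathbb P\big(\nabla\bar V(x)^\top g(x,\xi)\le-\tfrac\mu2\ \ \forall x\in\Omega\big)\ge1-(n^2+n+1)\Big(1+\frac{8LD}{\sqrt\mu}\Big)^n\epsilon. \tag{11}$$
Suppose also that $\mathcal S_{v+\mu/(8L)}$ is at distance greater than $\tau$ from $\mathbb R^n\setminus\mathcal X$. Then, on the event in (11), every solution starting in $\mathcal S_v$ reaches $\overline B(0;\delta+\tau)$.

*Proof.* Constraint (2) implies $\mu\le L^2$. Apply Lemma VI.1 with $\sigma=\sqrt\mu/(4L)$, and define
$$\bar V(x)=\mathbb EV(x+U+U').$$
Throughout this proof, $\mathbb E$ and $\Pr$ refer only to the smoothing variables. We have $\nabla\bar V(x)=\mathbb E\nabla V(Y)$. Taylor's formula and (10) give $|\bar V-V|\le L\sigma^2=\mu/(16L)$.

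Fix $z\in\Lambda\cap Q$. For $y\in\mathcal X_\delta$, define
$$\Phi_{z,y}(\xi)=\nabla V(y)^\top\big[g(z,\xi)+D_xg(z,\xi)(y-z)\big]+\mu-\tfrac12L^2\|y-z\|^2.$$
By Taylor's formula,
$$\Phi_{z,y}(\xi)\le\dot V(y,\xi)+\mu\le\Phi_{z,y}(\xi)+L^2\|y-z\|^2. \tag{12}$$
Hence (2) gives $\mathbb P(\Phi_{z,y}>0)\le\epsilon$.

Each $\Phi_{z,y}$ is an affine function of the pair $(g(z,\xi),D_xg(z,\xi))$. For fixed $z$, these functions lie in a space of dimension at most $n^2+n+1$. By (F2), the average
$$\bar\Phi_z=\mathbb E\big[\mathbf 1_{\mathcal X_\delta}(z+U)\,\Phi_{z,z+U}\big]$$
is a nonnegative combination of at most $n^2+n+1$ of them. Therefore $\mathbb P(\bar\Phi_z>0)\le(n^2+n+1)\epsilon$.

The set $\Lambda\cap Q$ has at most $(1+2D/\sigma)^n$ points. With at least the probability stated in (11), we thus have $\bar\Phi_z(\xi)\le0$ at all of them. Fix such a $\xi$, omit it from the notation, and let $x\in\Omega$.

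By (10) and Markov's inequality,
$$\Pr(Z\notin Q\text{ or }Y\notin\mathcal X_\delta)\le32\sigma^4/\tau^4.$$
On this event, use $\dot V(Y)+\mu\le2L^2$. On its complement, use (12) and condition on $Z$. The result is
$$\mathbb E\dot V(Y)+\mu\le L^2\sigma^2+64L^2\sigma^4/\tau^4. \tag{13}$$
Moreover, because $\mathbb EY=x$,
$$\begin{aligned}\nabla\bar V(x)^\top g(x)-\mathbb E\dot V(Y)={}&\mathbb E\big[(\nabla V(Y)-\nabla V(x))^\top(g(x)-g(Y))\big]\\&+\nabla V(x)^\top\mathbb E[g(x)-g(Y)]\\\le{}&\tfrac32L^2\,\mathbb E\|Y-x\|^2\le3L^2\sigma^2.\end{aligned}$$
Our choices give $4L^2\sigma^2=64L^2\sigma^4/\tau^4=\mu/4$. Adding the last estimate to (13) proves (11).

Finally, consider a solution starting in $\mathcal S_v$, outside $\overline B(0;\delta+\tau)$. While it stays in $\Omega$, the function $\bar V$ decreases at rate at least $\mu/2$, and so $V\le v+\mu/(8L)$. The solution must leave $\Omega$, and the distance assumption forces it to do so through $\overline B(0;\delta+\tau)$. ∎

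When $k\le n+1$, Theorem V.3 already gives the exponent $(k-1)/2$. Under Assumptions 1 and 2 together, the exponent is therefore at most $\min\{n,k-1\}/2$.

## VII. WORST-CASE EXAMPLES

This section shows that both exponents are attained. We use the plant
$$\dot x=G(u,\xi)\,x,\qquad G(u,\xi)=u_0+\sum_{i=1}^{k-1}u_i\xi_i-\xi_k, \tag{14}$$
whose closed loops have the form (1). Here subscripts denote coordinates. We fix
$$V(x)=\tfrac12\|x\|^2,\qquad\mathcal X=\overline B(0;1),\qquad\delta=\tfrac14,\qquad\Xi=[0,1]^{k-1}\times[-1,k].$$

Solutions move along rays, on which the radius obeys a scalar autonomous equation and is therefore monotone. We say that a policy $\pi$ *fails* at $\xi$ if $G(\pi(x),\xi)>0$ at some $x$ with $\frac12\le\|x\|\le\frac34$. In that case, the solutions starting in a neighborhood of $x$ never move closer to the origin.

### A. Lipschitz Policies

The construction is recursive. With $n$ parameters, one can single out a cell of side about $\sqrt\gamma$ in the state space. Within that cell, a Lipschitz policy can still vary by about $\sqrt\gamma$. After rescaling, the same problem reappears with margin $\sqrt\gamma$ and $n$ fewer parameters.

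**Theorem VII.1 (Optimality of the exponent).** For every $n\ge1$ and $k\ge2$, there are constants $c,L_0>0$ with the following property. For all $\epsilon\in(0,1)$ and $0<\gamma\le1/128$, there exist an $L_0$-Lipschitz policy $\pi$ with $\|\pi\|\le L_0$, and a finitely supported distribution $\mathbb P$ on $\Xi$, such that (2) holds for (14) and
$$\mathbb P(\pi\text{ fails at }\xi)\ge\min\{1,c\,\epsilon\gamma^{-\alpha(n,k)}\}.$$
In particular, Assumption 1 holds with $L$ independent of $\epsilon$ and $\gamma$.

*Proof. Step 1: inputs and parameters.* Let $q=k-1$ and $J=\lceil q/n\rceil$. Set
$$b=\big\lfloor(128\gamma)^{-2^{-J}}\big\rfloor,\qquad\nu=b^{-2^J},\qquad b_l=\nu^{-2^{-l}}\quad(0\le l\le J).$$
The $b_l$ are positive integers with $b_l^2=b_{l-1}$. Also, $128\gamma\le\nu\le\min\{1,C\gamma\}$.

Assign to each $i\in[q]$ the level $l(i)=\lceil i/n\rceil$ and the state coordinate $h(i)=i-n(l(i)-1)$. Let $\mathcal D$ be the set of integer vectors $d$ with $0\le d_i<b_{l(i)}$ for all $i\in[q]$. Its cardinality is
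$$M=\prod_{i=1}^q b_{l(i)}=\nu^{-\alpha(n,k)}.$$
For $d\in\mathcal D$, put $a_i(d)=\nu b_{l(i)}d_i$ and $\eta_i(d)=d_i/b_{l(i)}$. Both lie in $[0,1]$. Define
$$u(d)=\big(-\nu\|d\|^2,\ 2a(d)\big),\qquad\xi(d)=\big(\eta(d),\ \nu\|d\|^2-\nu/8\big)\in\Xi.$$
The inputs $u(d)$ are uniformly bounded, and
$$G(u(d),\xi(d'))=\nu\big(\tfrac18-\|d-d'\|^2\big). \tag{15}$$

*Step 2: placement in the state space.* With $e_1,\dots,e_n$ the standard basis, let
$$y(d)=\sum_{i=1}^q4^{-l(i)}a_i(d)\,e_{h(i)}\in[0,1]^n,\qquad x(d)=\tfrac12e_1+\frac{y(d)}{4\sqrt n}.$$
Then $\frac12\le\|x(d)\|\le\frac34$.

Take $d\ne d'$. Let $l$ be the first level at which they differ, and let $\Delta\ge1$ be the largest value of $|d_i-d_i'|$ at that level. At every deeper level $l'$, we have $|a_i(d)-a_i(d')|\le\nu b_{l'}^2\le\nu b_l$. Hence
$$\|a(d)-a(d')\|_\infty=\nu b_l\Delta.$$
In the state coordinate corresponding to $\Delta$, the deeper levels cancel at most $\frac134^{-l}\nu b_l$. Therefore
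$$\|y(d)-y(d')\|\ge4^{-l}\nu b_l\big(\Delta-\tfrac13\big)\ge\tfrac23\,4^{-J}\|a(d)-a(d')\|_\infty.$$
We also have $\nu|d_i^2-d_i'^2|\le2|a_i(d)-a_i(d')|$. Thus $x(d)\mapsto u(d)$ is well defined and Lipschitz, with a constant depending only on $n$ and $k$.

*Step 3: the policy.* Extend this map to $\mathbb R^n$ coordinatewise, using McShane's Lipschitz extension. Then project onto the convex hull of $\{u(d):d\in\mathcal D\}$. The resulting policy $\pi$ is uniformly bounded and uniformly Lipschitz, and $\pi(x(d))=u(d)$. By (15), it fails at every $\xi(d)$.

At an arbitrary state, write $\pi(x)=\sum_d\lambda_du(d)$ as a convex combination. By (15),
$$G(\pi(x),\xi(d'))\le\nu\big(\tfrac18-(1-\lambda_{d'})\big).$$
At most one weight exceeds $1/2$. Hence, at every state,
$$G(\pi(x),\xi(d))\le\nu/8\ \text{ for all }d,\qquad G(\pi(x),\xi(d))\le-\nu/8\ \text{ for all but at most one }d. \tag{16}$$

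*Step 4: the distribution.* Give each $\xi(d)$ mass $\min\{\epsilon/4,1/M\}$. Put the remaining mass on $(0,\dots,0,1)$, where $G\le-1$ because $u_0\le0$.

On $\mathcal X_\delta$, we have $\dot V=G\|x\|^2$ and $\gamma\|x\|\le\frac{\nu}{32}\|x\|^2$. Thus (16) implies (2). The failure probability is $\min\{1,\epsilon M/4\}$, and $M\ge c\gamma^{-\alpha(n,k)}$. ∎

Theorems V.3 and VII.1 together solve Problem 1 under Assumption 1.

### B. A Polynomial Policy

**Proposition VII.2 (Optimality for smooth closed loops).** Let $q=\min\{n,k-1\}$. There is one quadratic policy $\pi$ for (14) with the following property. For all $\epsilon\in(0,1)$ and $0<\gamma\le1/128$, some distribution on $\Xi$ satisfies (2) and
$$\mathbb P(\pi\text{ fails at }\xi)\ge\min\{1,c\,\epsilon\gamma^{-q/2}\},$$
where $c>0$ depends only on $n$ and $k$.

*Proof.* Use the preceding construction with this value of $q$, setting unused inputs and parameters to zero. There is only one level, so $\nu=b^{-2}$, $M=b^q$ and $a(d)=\eta(d)=d/b$.

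Let $z(x)$ consist of the first $q$ coordinates of $16\sqrt n\,(x-\frac12e_1)$. Then $z(x(d))=d/b$. The policy $\pi(x)=(-\|z(x)\|^2,\,2z(x),\,0)$ gives
$$G(\pi(x),\xi(d))=\nu/8-\|z(x)-d/b\|^2.$$
It fails at every $\xi(d)$. At most one point $d/b$ is at distance less than $1/(2b)$ from $z(x)$, so (16) holds. Step 4 above completes the proof. ∎

After a fixed cutoff outside $\mathcal X$, this example satisfies Assumption 2 with $L$ independent of $\epsilon$ and $\gamma$. For small $\gamma$, its failing solutions start in a sublevel set covered by Theorem VI.2, yet never reach $\overline B(0;\delta+\tau)$. Hence the exponent $\min\{n,k-1\}/2$ cannot be lowered.

**Remark VII.3 (Pointwise training losses).** Given samples $\hat\xi_1,\dots,\hat\xi_N$ and a Wasserstein radius $r$, the pointwise loss of [1] penalizes violations of
$$\frac r\epsilon\|w(x)\|+\max_j\dot V(x,\hat\xi_j)+\gamma\|x\|\le0. \tag{17}$$
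This condition is much stronger than (2). If it holds on all of $\mathcal X_\delta$, it certifies every parameter within distance $r/\epsilon$ of a sample. Markov's inequality then gives the joint constraint, with no increase in risk, for every distribution within 1-Wasserstein distance $r$ of the empirical one.

The maximum in (17) is the empirical conditional value-at-risk $\mathrm{CVaR}_{1-\epsilon}$ when $\epsilon\le1/N$. For larger $\epsilon$, it is natural to use CVaR in its place. Our lower bounds apply to that relaxation too. Indeed, (16) and the masses in Step 4 give $\mathrm{CVaR}_{1-\epsilon}(G)\le-\nu/16$, while $\|w(x)\|\le C\|x\|^2$. The CVaR version of (17) therefore holds whenever $r\le c\epsilon\gamma$.

For example, take $\gamma$ small enough that $M>4$. Use the $M$ points $\xi(d)$ as the samples, so $N=M$, and let $\epsilon=4/N$. The pointwise CVaR loss then vanishes on $\mathcal X_\delta$, although the policy fails on every training sample. •

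## VIII. CONCLUSIONS

For constant affine uncertainty and Lipschitz data, the joint Lyapunov chance constraint of [1] can be replaced on $\mathcal X_\delta$ by a pointwise one. The risk level must shrink by a factor of order $\gamma^{\alpha(n,k)}$, and in the worst case no larger order suffices. For closed loops with a Lipschitz Jacobian, smoothing the certificate removes all but the first $n$ terms of the exponent, at the cost of a thin boundary layer.

These results are sharp in $\epsilon$ and $\gamma$ for fixed dimensions, domains and regularity bounds. We have not optimized the constants. We have also assumed that the pointwise constraint holds at every state of $\mathcal X_\delta$, rather than only on a training set. It remains open whether the exponent in Theorem VI.2 persists when $\nabla V$ is bounded but its Lipschitz constant is unrestricted.

## REFERENCES

[1] K. Long, J. Cortés, and N. Atanasov, "Distributionally robust policy and Lyapunov-certificate learning," arXiv:2404.03017, 2024.

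[2] K. Long, Y. Yi, J. Cortés, and N. Atanasov, "Distributionally robust Lyapunov function search under uncertainty," in *Learning for Dynamics and Control Conference*, 2023.

[3] J. Kenanian, A. Balkan, R. M. Jungers, and P. Tabuada, "Data driven stability analysis of black-box switched linear systems," *Automatica*, vol. 109, 2019.

[4] N. Boffi, S. Tu, N. Matni, J.-J. Slotine, and V. Sindhwani, "Learning stability certificates from data," in *Conference on Robot Learning*, 2021.

[5] A. Koochakzadeh and J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518, 2026.

[6] S. Liu, D. Liberzon, and V. Zharnitsky, "Almost Lyapunov functions for nonlinear systems," *Automatica*, vol. 113, 2020.

[7] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, 2006.

[8] Z. Chen, D. Kuhn, and W. Wiesemann, "Data-driven chance constrained programs over Wasserstein balls," arXiv:1809.00210v1, 2018.

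[9] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

[10] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[11] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[12] S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal area-sensitive bounds for polytope approximation," in *Symposium on Computational Geometry*, 2012.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[14] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[15] C. Bayer and J. Teichmann, "The proof of Tchakaloff's theorem," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

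[16] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, 1996.

[17] B. Widrow and I. Kollár, *Quantization Noise*. Cambridge University Press, 2008.
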